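# Simple structure rotation via random pivoting: guarantees independent of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that approximate simple structure can be found in polynomial time whenever it exists, at the price of more loadings per variable. Suppose that some orthogonal rotation of a loading matrix is within relative squared error $(\varepsilon/400)^4$ of a matrix with $s$ nonzero elements in each row. A randomized algorithm then returns an orthogonal rotation in which $k$ loadings per row carry, in expectation, all but a fraction $\varepsilon$ of the common variance. Here $k=\exp\{\mathrm{poly}(s/\varepsilon)\}$ depends on neither the number of variables nor the number of factors. No pure variables, random loadings or identifiability conditions are required. For arbitrarily correlated factors with a well-conditioned pattern matrix, we obtain an oblique solution with unit-length columns for which, at fixed $\varepsilon$, the number $k$ is polynomial in the normalized prenet penalty of that pattern. For orthonormal loadings, we also characterize the existence of approximate simple structure by the angles between the rows. In contrast, the global minimizer of the quartimin criterion over orthogonal rotations can be dense even when three loadings per variable suffice. The main tool is an entropy inequality for randomly pivoted elimination. The constants in our bounds are large.

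## 1 Introduction

A factor solution is easy to interpret when each observed variable depends on only a few common factors. Since Thurstone (1947), such a simple structure has been sought by rotating the loading matrix. In the extreme case, the perfect simple structure, every variable loads on at most one factor. Standard rotation criteria are then optimized at that structure (Bernaards and Jennrich, 2003).

Hirose and Terada (2016) introduced the prenet penalty, which connects the quartimin rotation with a generalization of $k$-means clustering. They point out two limitations. First, their algorithm needs many initial values and may miss the global minimum. Second, it performs poorly when the loading matrix is far from a perfect simple structure, and they ask for a method that captures more complex clusters. These limitations lead to a basic question. *If a loading matrix can be rotated so that each variable loads on a few factors, can any efficient procedure find a rotation with that property?*

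Most positive results add assumptions that identify the factors. The loadings may be random or partly random (Spielman et al., 2012; Barak et al., 2015; Awasthi and Vijayaraghavan, 2018; Rohe and Zeng, 2023). Each factor may have pure variables (Bing et al., 2020), or the true matrix may be singled out by a nonconvex criterion (Liu et al., 2023; Cui et al., 2026). Without such assumptions, finding the sparsest oblique rotation is NP-hard (Tillmann, 2015).

The closest earlier result is due to Bhaskara and Tai (2019). Suppose that a matrix with $m$ columns has an orthogonal rotation with $s$ loadings per row, up to relative squared error $\eta$. They obtain error $\eta+\varepsilon$ with $O(s^2/\varepsilon^4)$ loadings per row. These bounds on error and sparsity are better than ours. However, their solution uses $O(ms^2/\varepsilon^5)$ factors, which need not be linearly independent, so it is not a rotation.

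We answer the question affirmatively, in an approximate sense, with exactly $m$ orthogonal factors.

- If some orthogonal rotation is within relative squared error $(\varepsilon/400)^4$ of a matrix with $s$ loadings per row, we find one within expected error $\varepsilon$ of a matrix with $k(s,\varepsilon)$ loadings per row (Theorem 4.1).
- For correlated factors, we give an oblique rotation whose bound is polynomial in the normalized prenet penalty of the true pattern. The exponent depends on $\varepsilon$ and on the condition number of that pattern, but not on the factor correlations (Theorem 4.2).
- For orthonormal loadings, approximate simple structure exists if and only if nearly orthogonal pairs of rows contribute little to the sum of squared inner products (Theorem 4.3).

To our knowledge, Theorem 4.1 is the first guarantee for an efficient rotation that allows arbitrary cross-loadings and does not deteriorate with the dimension.

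Section 2 defines our measures of simplicity. Section 3 presents the algorithms and an example in which the quartimin rotation fails. The main results are stated in Section 4, and Section 5 discusses their limitations. The proofs are collected in the appendices.

## 2 Simple structure and the prenet penalty

Consider a factor model with covariance matrix $AA^T+\Psi$, where $A\ne0$ is a real $p\times m$ matrix, $p\ge m$, and $\Psi$ is diagonal. The matrix $A$ may be a population value or an estimate. Replacing $A$ by $AT$, with $T$ orthogonal, does not change the fit.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. A matrix is *$k$-simple* if each row has at most $k$ nonzero elements. Define

$$r_k(A)=\min_{S\ k\text{-simple}}\|A-S\|^2,\qquad R_k(A)=\frac{r_k(A)}{\|A\|^2},\qquad R_k^*(A)=\min_{T\text{ orthogonal}}R_k(AT).$$

Thus $R_k(A)$ is the proportion of common variance lost when only the $k$ largest loadings of each variable are kept. The perfect simple structure corresponds to $R_1=0$.

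The prenet penalty with $\gamma=1$ is $\sum_i\sum_{j<l}|\lambda_{ij}\lambda_{il}|$. We normalize it as

$$c(\Lambda)=1+\frac{2}{\|\Lambda\|^2}\sum_i\sum_{j<l}|\lambda_{ij}\lambda_{il}|=\frac{\sum_i(\sum_j|\lambda_{ij}|)^2}{\|\Lambda\|^2}.$$

An $s$-simple matrix satisfies $c(\Lambda)\le s$. Conversely, every element outside the $k$ largest of its row is at most $\sum_j|\lambda_{ij}|/k$ in absolute value, so

$$R_k(\Lambda)\le c(\Lambda)/k. \tag{1}$$

For a $p\times m$ matrix $U$ with orthonormal columns, let $P=UU^T$ and

$$N(\tau)=\frac1m\sum_{i,i'}P_{ii'}^2\,1\{P_{ii'}^2<\tau P_{ii}P_{i'i'}\}. \tag{2}$$

Since $\|P\|^2=m$, this is the share of $\|P\|^2$ due to pairs of rows whose squared cosine is below $\tau$. It is invariant under rotation.

Finally, put $g(x)=x\log(e/x)$ for $0<x\le1$, with $g(0)=0$ and $g(x)=1$ for $x>1$. This function is continuous, concave and nondecreasing, and $g(x)\le2x^{2/3}$.

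## 3 Pivoted rotation

The first algorithm repeatedly draws a variable with probability proportional to its residual communality and passes a factor through it.

**Algorithm 1.** The input is a $p\times m$ matrix $U$ with orthonormal columns. Set $P_m=UU^T$. For $r=m,\dots,1$, draw an index $l$ with probability $(P_r)_{ll}/r$, and set

$$u_r=P_re_l\big/\sqrt{(P_r)_{ll}},\qquad P_{r-1}=P_r-u_ru_r^T.$$

Return $\hat U=(u_m,\dots,u_1)$.

Each $P_r$ is an orthogonal projection of rank $r$, and $u_r$ is a unit vector in its range. Hence $\hat U=UT$ for an orthogonal matrix $T$. A general loading matrix is first divided into parts that are almost proportional to orthonormal matrices.

**Algorithm 2.** The inputs are $A$ and $\varepsilon\in(0,1)$.

1. Set $\delta=\sqrt\varepsilon/20$. Draw $\xi$ uniformly from $[0,1)$, and put $\theta_b=e^{\delta(b+\xi)}$ for $b\in\mathbb Z$.
2. Write the singular value decomposition as $A=\sum_bU_bD_bV_b^T$, where band $b$ collects the singular values in $[\theta_b,\theta_{b+1})$.
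3. For each nonempty band, apply Algorithm 1 to $U_b$ to obtain $\hat U_b=U_bT_b$.
4. Return the orthogonal matrix $\hat T$ formed by the blocks $V_bT_b$ and an orthonormal basis of the kernel of $A$.

With Householder updates, Algorithm 1 takes $O(pm^2)$ arithmetic operations. Algorithm 2 needs one singular value decomposition in addition. Neither uses initial values or knowledge of $s$. We assume exact arithmetic, and expectations refer to the random choices of the algorithms.

### 3.1 Comparison with existing pivoting methods

The sampling rule in Algorithm 1 is not new. It is the standard sampler for a projection determinantal process (Hough et al., 2006). It is also the randomly pivoted Cholesky method applied to a projection, which has been studied for low-rank approximation (Cortinovis and Kressner, 2024; Chen et al., 2025; Epperly, 2026). Pivoted factorizations are used to localize electronic orbitals (Aquilante et al., 2006; Damle et al., 2015) and to round spectral clusterings (Damle et al., 2019). In view of the link between rotation and $k$-means, the rule may be regarded as an analogue of $k$-means++ seeding (Arthur and Vassilvitskii, 2007).

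Our contribution is the worst-case analysis of the sparsity of the resulting basis. Every elimination step creates new nonzero elements, so one might expect the later factors to be dense. We show that the entropy of these new elements is cancelled, up to an additive constant, by the shrinkage of the existing ones (Lemma A.2).

### 3.2 Illustrative example

With $\gamma=0$ and a vanishing amount of penalization, the prenet solution approaches a minimizer of the quartimin criterion $\sum_i\sum_{j<l}\lambda_{ij}^2\lambda_{il}^2$ (Hirose and Terada, 2016, Proposition 4.3). Even exact minimization of this criterion would not answer our question.

**Proposition 3.1.** *For every $k\ge1$ and $\varepsilon\in(0,1)$, there is a $3$-simple matrix $A$ such that every orthogonal $T$ minimizing the quartimin criterion of $AT$ satisfies $R_k(AT)\ge1-\varepsilon$.*

*Proof.* See Appendix B.5. ∎

## 4 Properties of the pivoted rotation

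### 4.1 Orthogonal rotation of an arbitrary loading matrix

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$ and $s\ge1$. Suppose that*

$$\|AT-S\|^2\le(\varepsilon/400)^4\|A\|^2 \tag{3}$$

*for some orthogonal $T$ and some $s$-simple $S$. Then Algorithm 2 satisfies*

$$E\,R_k(A\hat T)\le\varepsilon\qquad\text{for all }k\ge\exp\{(2s/\varepsilon)^C\}.$$

*If $S^TS$ has condition number at most $\kappa$, the same conclusion holds for all $k\ge(2s)^{(2\kappa/\varepsilon)^C}$.*

*Proof.* See Appendix B.1. ∎

The first statement places no restriction on the positions, signs or sizes of the nonzero elements of $S$. It allows general factors, factors of very different strengths and rank deficiency. By (1), it also applies whenever some orthogonal rotation has normalized prenet penalty $c$, with $s=\lceil c(400/\varepsilon)^4\rceil$.

**Remark 4.1.** Condition (3) absorbs estimation error. Suppose that the true loading matrix is $s$-simple, and that $A$ is consistent for it up to rotation in relative Frobenius norm. Then (3) holds with probability tending to one, even if $p$ and $m$ diverge.

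**Remark 4.2.** The value $R_k(A\hat T)$ is computable. By Markov's inequality, the best of $t$ independent runs satisfies $R_k\le2\varepsilon$ with probability at least $1-2^{-t}$.

### 4.2 Correlated factors and the prenet penalty

Suppose that $AA^T=\Lambda\Phi\Lambda^T$, where the pattern $\Lambda$ has full column rank and $\Phi$ is positive definite. Let $U$ be an orthonormal basis of the column space of $A$. The output of Algorithm 1 satisfies $AA^T=\hat U\hat\Phi\hat U^T$ with $\hat\Phi=\hat U^TAA^T\hat U$. It is therefore the pattern of an oblique solution in the manner of Harris and Kaiser (1964), scaled so that its columns have unit length.

**Theorem 4.2.** *Let $U$ be a $p\times m$ matrix with orthonormal columns. Let $\Lambda$ be any $p\times m$ matrix such that $c(\Lambda)\le s$ and $\Lambda^T\Lambda$ has condition number at most $\kappa$. Put $\eta=\|UU^T-P_\Lambda\|^2/m$, where $P_\Lambda$ is the projection onto the column space of $\Lambda$. Then Algorithm 1 satisfies*

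$$E\,R_k(\hat U)\le g\!\left(6\eta+\frac{360\,\kappa\log(2s)}{\log k}\right)\qquad\text{for all }k\ge3.$$

*Proof.* See Appendix B.2. ∎

In the exact model we have $\eta=0$, whatever $\Phi$ is. Expected error $\varepsilon$ is then attained with $k=(2s)^{O(\kappa\varepsilon^{-1}\log(2/\varepsilon))}$. The columns of $\Lambda$ may be rescaled before $s$ and $\kappa$ are evaluated.

### 4.3 Existence of simple structure

For orthonormal loadings, the function $N$ in (2) tells us whether a simple structure exists without any rotation being performed.

**Theorem 4.3.** *Let $U$ have orthonormal columns, and let $\hat U$ be the output of Algorithm 1.*

*(a) For $0<\tau\le1$ and $k\ge3$,*

$$R_k^*(U)\le E\,R_k(\hat U)\le g\!\left(2N(\tau)+\frac{14+2\log(1/\tau)}{\log k}\right).$$

*(b) For $s\ge1$ and $\varepsilon>0$, there is $\tau\in(0,1]$, depending only on $s$ and $\varepsilon$, such that $N(\tau)\le16R_s^*(U)+\varepsilon$.*

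*Proof.* See Appendix B.3. ∎

Consequently, for any family of orthonormal loading matrices of arbitrary sizes,

$$\lim_{s\to\infty}\sup_UR_s^*(U)=0\quad\Longleftrightarrow\quad\lim_{\tau\to0}\sup_UN(\tau)=0.$$

The two parts also give $E\,R_k(\hat U)\le g(32R_s^*(U)+\varepsilon)$ for $k\ge k_0(s,\varepsilon)$. For orthonormal loadings, an optimal error $\eta$ thus becomes $O(\eta\log(e/\eta))$ plus an arbitrarily small term.

### 4.4 Miscellaneous

The factors need not be identifiable under our assumptions. However, in the exact orthonormal case, the true factors are on average close to combinations of a bounded number of computed factors.

**Proposition 4.1.** *Let $\Lambda$ be $s$-simple with orthonormal columns, and let $\hat U=\Lambda O$ with $O$ orthogonal. Then $R_l(O)\le R_k(\hat U)+2\sqrt{sk/l}$ for all $k,l\ge1$.*

The next result shows that approximate simple structure can arise from sparse dependence alone. When the number of factors is proportional to $p$, it is therefore not by itself evidence of latent clusters.

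**Proposition 4.2.** *For $d\ge1$ and $\varepsilon>0$, there is $k=k(d,\varepsilon)$ with the following property. Let $\Sigma$ be any $d$-simple $p\times p$ covariance matrix with $\|\Sigma\|_{\rm op}\le1$. Draw $\theta$ uniformly from $(0,1)$, and apply Algorithm 1 to the eigenvectors whose eigenvalues exceed $\theta$. Then $E\,r_k(\hat U)\le\varepsilon p$, where $r_k=0$ if there is no such eigenvector.*

Both propositions are proved in Appendix B.4.

## 5 Concluding remarks

If a loading matrix is close to a rotation of an $s$-simple matrix, random pivoting finds an approximately simple rotation. The number of loadings needed per variable does not depend on the dimension, and the number of factors is unchanged.

The bounds describe what is computable as the number of factors grows. They are uninformative at the sizes of ordinary questionnaires, and we have not studied numerical performance. They also do not give $k=s$ or recovery of the true zero pattern. We do not know whether an efficient rotation can achieve $k$ polynomial in both $s$ and $1/\varepsilon$, or whether the condition number can be removed from Theorem 4.2.

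## Appendix A: The entropy inequality

Fix $k\ge3$, and define

$$L(t)=\log\frac{k+1}{kt+1}\quad(t\ge0),\qquad\varphi(x)=x^2L(x^2).$$

The function $L$ is decreasing, and $0\le L(t)\le\min\{\log(k+1),\log(1/t)\}$ on $[0,1]$. Moreover,

$$L(ab)\le L(a)+L(b)\qquad(0\le a,b\le1), \tag{A1}$$

because $(k+1)(kab+1)-(ka+1)(kb+1)=k(1-a)(1-b)\ge0$.

**Lemma A.1.** *For all real $x$ and $y$,*

$$x\varphi'(x)\ge2\varphi(x)-2x^2,\qquad\varphi(x-y)\le\varphi(x)-\varphi'(x)y+\varphi(y)+5y^2.$$

*Proof.* Put $\rho=kx^2/(kx^2+1)\in[0,1)$. Differentiation gives

$$x\varphi'(x)=2\varphi(x)-2\rho x^2,\qquad\varphi''(x)=2L(x^2)-10\rho+4\rho^2\le2L(x^2).$$

The first identity proves the first claim.

For the second claim, let $y\ne0$. We have $L(at)\le L(t)+\log_+(1/a)$ for $a>0$. Taylor's formula therefore yields

$$\begin{aligned}
\varphi(x-y)-\varphi(x)+\varphi'(x)y&\le y^2\int_0^12(1-t)L\big((x-ty)^2\big)\,dt\\
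&\le\varphi(y)+y^2\int_0^12(1-t)\log_+\frac1{(x/y-t)^2}\,dt.
\end{aligned}$$

The decreasing rearrangement on $(0,1)$ of the last logarithm is at most $\log(4/t^2)$. By the Hardy–Littlewood rearrangement inequality, the last integral is at most

$$\int_0^12(1-t)\log(4/t^2)\,dt=3+\log4<5.\qquad∎$$

Let $P=UU^T$ and $w_i=P_{ii}$. Rows with $w_i=0$ remain zero throughout Algorithm 1, and we omit them. For an orthogonal projection $Q\preceq P$ and a unit vector $u$ in the range of $P$, define

$$F(Q)=\sum_{i,i'}Q_{ii'}^2\,L\!\left(\frac{Q_{ii'}^2}{w_iw_{i'}}\right),\qquad H(u)=\sum_iu_i^2\,L\!\left(\frac{u_i^2}{w_i}\right).$$

All arguments of $L$ here lie in $[0,1]$. The weights $w_i$ are never updated.

**Lemma A.2.** *Let $Q\preceq P$ be an orthogonal projection of rank $r\ge1$. Let $u=Qe_l/\sqrt{Q_{ll}}$, where $l$ is drawn with probability $Q_{ll}/r$. Then*

$$E\,H(u)\le F(Q)/r,\qquad E\,F(Q-uu^T)\le F(Q)+7.$$

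*Proof.* Since $Q_{ll}\le w_l$ and $L$ is decreasing,

$$E\,H(u)=\frac1r\sum_{l:\,Q_{ll}>0}\sum_iQ_{il}^2\,L\!\left(\frac{Q_{il}^2}{w_iQ_{ll}}\right)\le\frac{F(Q)}r.$$

Put $x_{ii'}=Q_{ii'}/\sqrt{w_iw_{i'}}$ and $y_{ii'}=u_iu_{i'}/\sqrt{w_iw_{i'}}$. From $E\,uu^T=Q^2/r=Q/r$ we get $E\,y_{ii'}=x_{ii'}/r$. The first part of Lemma A.1 and $\|Q\|^2=r$ give

$$E\sum_{i,i'}w_iw_{i'}\varphi'(x_{ii'})y_{ii'}\ge\frac{2F(Q)}r-2.$$

By (A1) and $\|u\|=1$,

$$\sum_{i,i'}w_iw_{i'}\varphi(y_{ii'})\le2H(u),\qquad\sum_{i,i'}w_iw_{i'}y_{ii'}^2=1.$$

Now sum the second inequality of Lemma A.1 with weights $w_iw_{i'}$. This gives

$$E\,F(Q-uu^T)\le F(Q)-\frac{2F(Q)}r+2+2E\,H(u)+5\le F(Q)+7.\qquad∎$$

**Lemma A.3.** *For $k\ge3$, Algorithm 1 satisfies*

$$E\,R_k(\hat U)\le g(x),\qquad x=\frac2{\log(k+1)}\left(7+\int_0^{\log(k+1)}N(e^{-t})\,dt\right).$$

*Proof.* Iterating Lemma A.2 gives $E\,H(u_r)\le(F(P)+7m)/r$. The bound $L(t)\le\min\{\log(k+1),\log(1/t)\}$ gives

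$$F(P)\le m\int_0^{\log(k+1)}N(e^{-t})\,dt.$$

In row $i$ of $\hat U$, delete every element whose square is below $w_i/k$. The row has squared norm $w_i$, so at most $k$ elements remain. Since $L(1/k)\ge\frac12\log(k+1)$, the squared norm deleted from column $u_r$ is at most $\min\{1,2H(u_r)/\log(k+1)\}$. Hence

$$E\,r_k(\hat U)\le\sum_{r=1}^m\min\{1,mx/r\}\le\int_0^m\min\{1,mx/t\}\,dt=m\,g(x).\qquad∎$$

The integral in Lemma A.3 is at most $\log(1/\tau)+N(\tau)\log(k+1)$ for $0<\tau\le1$. Therefore,

$$E\,R_k(\hat U)\le g\!\left(2N(\tau)+\frac{14+2\log(1/\tau)}{\log k}\right). \tag{A2}$$

To bound $N$, write $|M|$ for the matrix of absolute values of $M$, and put $\|M\|_{\rm abs}=\||M|\|_{\rm op}$. This norm is submultiplicative.

**Lemma A.4.** *Let $M$ be a $p\times p$ matrix with $\|M\|_{\rm abs}\le B$, where $B\ge1$. Then*

$$N(\tau)\le2B\sqrt\tau+\|P-M\|^2/m. \tag{A3}$$

*If $0<\alpha<1$ and $\log k\ge\{14+4\log(2B/\alpha)\}/\alpha$, then*

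$$E\,r_k(\hat U)\le m\,g\big(3\alpha+2\|P-M\|^2/m\big). \tag{A4}$$

*Proof.* Let $Z$ keep the elements of $P$ counted in $N(\tau)$ and be zero elsewhere. Then

$$\|Z\|^2=\langle Z,M\rangle+\langle Z,P-M\rangle\le\sqrt\tau\sum_{i,i'}\sqrt{w_iw_{i'}}\,|M_{ii'}|+\tfrac12\|Z\|^2+\tfrac12\|P-M\|^2.$$

The sum is at most $B\sum_iw_i=Bm$, which proves (A3). For (A4), use (A2) and (A3) with $\tau=\{\alpha/(2B)\}^2$. ∎

## Appendix B: Proofs

We use three standard facts.

First, let $S$ be $s$-simple with squared column norms $v_j$. The Cauchy–Schwarz inequality in each row gives

$$S^TS\preceq s\,\mathrm{diag}(v_j),\qquad\|S\|_{\rm abs}^2\le s\max_jv_j. \tag{B1}$$

Second, let $X$ and $Y$ be symmetric matrices with eigenvalues $x_a$ and $y_c$. Let $\pi_{ac}$ be the squared inner products between their orthonormal eigenvectors. The matrix $(\pi_{ac})$ is doubly stochastic, and for every real function $\psi$,

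$$\|\psi(X)-\psi(Y)\|^2=\sum_{a,c}\pi_{ac}\{\psi(x_a)-\psi(y_c)\}^2. \tag{B2}$$

In particular, Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm with the same constant. For a rectangular matrix $A$ we use the dilation

$$\widetilde A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$

It satisfies $\|\widetilde A\|^2=2\|A\|^2$. For even $\psi$, the upper left block of $\psi(\widetilde A)$ is $\psi((AA^T)^{1/2})$.

Third, let $h:[0,1]\to[0,1]$ have Lipschitz constant $\ell$. Its Bernstein polynomial $q(t)=\sum_{j=0}^nh(j/n)\binom njt^j(1-t)^{n-j}$ satisfies

$$q(0)=h(0),\qquad\sup_{[0,1]}|q-h|\le\frac{\ell}{2\sqrt n},\qquad\|q(Y)\|_{\rm abs}\le(1+2\|Y\|_{\rm abs})^n. \tag{B3}$$

The second bound follows from the binomial variance, and the third from submultiplicativity.

### B.1 Proof of Theorem 4.1

Normalize $\|A\|=1$. Replacing $S$ by its scalar multiple closest to $AT$, we may assume that

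$$\|S\|\le1,\qquad\|AT-S\|\le\delta^4.$$

Let $P_b=U_bU_b^T$ have rank $m_b$, with $P_b=0$ for an empty band. Then $\sum_b\theta_b^2m_b\le1$. In Steps 1–4 we approximate each $P_b$ by a matrix to which Lemma A.4 applies. Set

$$\mu=\delta^4,\qquad K=s^2\delta^{-12},\qquad n=\lceil K^4\rceil.$$

**Step 1: replacing $A$ by $S$.** We use the random threshold argument of Connes (1976). Let $P_b'$ be the projection onto the left singular vectors of $S$ in band $b$, and let $1_b$ be the indicator of that band.

For $0\le y<x$, the probability that $y$ lies outside the band of $x$ is at most

$$\min\{1,\delta^{-1}\log(x/y)\}\le\frac{2(x-y)}{\delta x}.$$

On that event the sum below is at most $2x^2$, and otherwise it is zero. Thus

$$E\sum_b\theta_b^2\{1_b(x)-1_b(y)\}^2\le4x(x-y)/\delta.$$

Apply (B2) to the dilations of $AT$ and $S$, with $\psi(x)=1_b(|x|)$. The Cauchy–Schwarz inequality gives

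$$E\sum_b\theta_b^2\|P_b-P_b'\|^2\le\frac4\delta\big(2\|A\|^2+2\|S\|^2\big)^{1/2}\sqrt2\,\|AT-S\|\le12\delta^3. \tag{B4}$$

**Step 2: smoothing the bands.** Let $f$ vanish outside $[1,e^\delta]$, equal one on $[e^\mu,e^{\delta-\mu}]$, and interpolate linearly on the two remaining intervals. Its Lipschitz constant is at most $1/\mu$. Write $f_b[X]=f((XX^T)^{1/2}/\theta_b)$.

A singular value $\sigma$ of $S$ contributes at most $\sigma^2$ to the sum below. It contributes only if $\log\sigma$ is within $\mu$ of some $\log\theta_b$, which has probability $2\mu/\delta$. Hence

$$E\sum_b\theta_b^2\|P_b'-f_b[S]\|^2\le2\delta^3. \tag{B5}$$

**Step 3: removing columns of other scales.** Let $v_j$ be the squared column norms of $S$, so that $\sum_jv_j\le1$. Put

$$J_b=\{j:\theta_b^2/K\le v_j\le K\theta_b^2\}.$$

Let $S_b$ keep the columns of $S$ in $J_b$ and be zero elsewhere. Consider the resolvent $G_b(X)=(I+XX^T/\theta_b^2)^{-1}$, which lies between $0$ and $I$.

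Removing the columns with $v_j>K\theta_b^2$ changes $G_b$ by a matrix of operator norm at most one, whose rank is at most the number of these columns. Let $S_b^-$ consist of the columns with $v_j<\theta_b^2/K$. By the resolvent identity, removing them changes $G_b$ by at most $\|S_b^-(S_b^-)^T\|/\theta_b^2$ in Frobenius norm. Applying (B1) to $S_b^-$, we obtain

$$\|G_b(S)-G_b(S_b)\|^2\le2\,\#\{j:v_j>K\theta_b^2\}+\frac{2s^2}{\theta_b^4}\sum_{j:\,v_j<\theta_b^2/K}v_j^2.$$

Since $1-e^{-2\delta}\ge\delta$, for every $z>0$ we have

$$\sum_{b:\,\theta_b^2\le z}\theta_b^2\le\frac z\delta,\qquad\sum_{b:\,\theta_b^2\ge z}\theta_b^{-2}\le\frac1{z\delta}. \tag{B6}$$

Exchanging the sums over $b$ and $j$ now gives

$$\sum_b\theta_b^2\|G_b(S)-G_b(S_b)\|^2\le\frac{4s^2}{K\delta}.$$

On $[1,e^\delta]$, the derivative of $(1+x^2)^{-1}$ has absolute value at least $1/3$. Thus $f(x)$ is a $(3/\mu)$-Lipschitz function of $(1+x^2)^{-1}$. By (B2),

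$$\sum_b\theta_b^2\|f_b[S]-f_b[S_b]\|^2\le\frac{36s^2}{K\delta\mu^2}=36\delta^3. \tag{B7}$$

**Step 4: polynomial approximation.** Put $Y_b=S_bS_b^T/(sK\theta_b^2)$. By (B1), $\|Y_b\|_{\rm abs}\le1$. The function $h(t)=f(\sqrt{sKt})$ has Lipschitz constant at most $sK/\mu$, and $h(Y_b)=f_b[S_b]$.

Let $q$ be its Bernstein polynomial of degree $n$, and set $M_b=q(Y_b)$. Then $\|M_b\|_{\rm abs}\le3^n$. Both $q$ and $h$ vanish at zero, and $Y_b$ has rank at most $|J_b|$. By (B6), $\sum_b\theta_b^2|J_b|\le K/\delta$. Therefore (B3) gives

$$\sum_b\theta_b^2\|f_b[S_b]-M_b\|^2\le\frac{s^2K^3}{\delta\mu^2n}\le\delta^3. \tag{B8}$$

Define $\Delta=\sum_b\theta_b^2\|P_b-M_b\|^2$. Combining (B4), (B5), (B7) and (B8),

$$E\,\Delta\le4(12+2+36+1)\delta^3=204\delta^3. \tag{B9}$$

**Step 5: assembling the bands.** Let $k_1$ be the least integer allowed in (A4) for $B=3^n$ and $\alpha=\delta^3$. Apply (A4) to each nonempty band, conditionally on $\xi$. The weights $\theta_b^2m_b$ sum to at most one, and $g$ is concave with $g(0)=0$. Jensen's inequality gives

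$$E\sum_b\theta_b^2\,r_{k_1}(\hat U_b)\le g(3\delta^3+2E\Delta)\le g(411\delta^3)\le111\delta^2. \tag{B10}$$

It remains to show that each row needs only a few bands. Let $I_b$ be the set of nonzero rows of $S_b$. Since $q(0)=0$, the rows of $M_b$ outside $I_b$ vanish. The rows of $\hat U_b$ outside $I_b$ therefore have total squared norm

$$\sum_{i\notin I_b}(P_b)_{ii}=\sum_{i\notin I_b}\sum_{i'}(P_b)_{ii'}^2\le\|P_b-M_b\|^2.$$

Each column index belongs to at most $1+\delta^{-1}\log K$ of the sets $J_b$. Hence each row index belongs to at most $s(1+\delta^{-1}\log K)$ of the sets $I_b$.

Let $Z$ be the matrix with blocks $\theta_b\hat U_b$, completed by zero columns for the kernel of $A$. In block $b$, keep the $k_1$ largest elements of each row in $I_b$ and delete everything else. For $k\ge k_1s(1+\delta^{-1}\log K)$, this shows that

$$r_k(Z)\le\Delta+\sum_b\theta_b^2\,r_{k_1}(\hat U_b).$$

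The blocks of $A\hat T$ are $U_bD_bT_b$, so $\|A\hat T-Z\|^2=\sum_b\|D_b-\theta_bI\|^2\le\delta^2$. Since $\delta<1/20$, (B9) and (B10) give

$$E\,r_k(A\hat T)\le2\delta^2+2(204\delta^3+111\delta^2)\le400\delta^2=\varepsilon.$$

Finally, $\log k_1=O(n/\delta^3)$ is bounded by a polynomial in $s/\varepsilon$. This proves the first statement.

**The well-conditioned case.** Let $\sigma=\|S\|_{\rm op}$. All $m$ singular values of $S$ lie in $[\sigma/\sqrt\kappa,\sigma]$, so $m\sigma^2\le\kappa$. We keep Steps 1 and 2 and replace Steps 3 and 4.

We have $f_b[S]=0$ unless $e^{-\delta}\sigma/\sqrt\kappa\le\theta_b\le\sigma$. Outside this range, take $M_b=0$ and $I_b=\emptyset$. The range contains at most $2+\delta^{-1}\log\kappa$ bands. For these bands, let $I_b$ contain all rows and set $M_b=q_b(SS^T/\sigma^2)$. Here $q_b$ is the Bernstein polynomial of degree $n=\lceil\kappa^3\delta^{-12}\rceil$ of the function $t\mapsto f(\sigma\sqrt t/\theta_b)$, whose Lipschitz constant is at most $\kappa/\mu$.

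By (B1), (B3) and (B6),

$$\|M_b\|_{\rm abs}\le(1+2s)^n,\qquad\sum_b\theta_b^2\|f_b[S]-M_b\|^2\le\frac{m\sigma^2}\delta\cdot\frac{\kappa^2}{\mu^2n}\le\delta^3.$$

Thus (B9) still holds. Step 5 applies with $B=(1+2s)^n$ and $k\ge k_1(2+\delta^{-1}\log\kappa)$. Now $\log k_1=O(n\delta^{-3}\log(2s))$, which proves the second statement. ∎

### B.2 Proof of Theorem 4.2

Rescale $\Lambda$ so that the eigenvalues of $\Lambda^T\Lambda$ lie in $[1/\kappa,1]$. Put

$$a_i=\sum_j|\lambda_{ij}|,\qquad d_j=\sum_ia_i|\lambda_{ij}|.$$

Then $\sum_jd_j=\sum_ia_i^2\le sm$.

Fix $\alpha\in(0,1)$, and delete the columns with $d_j>s/\alpha$. At most $\alpha m$ columns are deleted. The remaining matrix $W$ satisfies

$$\big\||W|z\big\|^2\le\sum_ia_i\sum_j|W_{ij}|z_j^2\le(s/\alpha)\|z\|^2$$

for every vector $z$. The eigenvalues of $W^TW$ also lie in $[1/\kappa,1]$.

Set $n=\lceil\kappa\log(1/\alpha)\rceil$ and $M=I-(I-WW^T)^n$. Then

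$$\|M\|_{\rm abs}\le(2s/\alpha)^n,\qquad\|P_W-M\|^2\le me^{-2n/\kappa}\le\alpha m,\qquad\|P_\Lambda-P_W\|^2\le\alpha m.$$

Hence $\|P-M\|^2\le3(\eta+2\alpha)m$. By (A3),

$$N(\tau)\le3\eta+8\alpha\qquad\text{for }\tau\le\alpha^2(2s/\alpha)^{-2n}.$$

Write $\alpha=e^{-a}$ and $D=5\kappa\log(2s)$. Since $\log(2s)>1/2$, we have $2a+2n\{\log(2s)+a\}\le D(1+a)^2$. Thus

$$N\big(e^{-D(1+a)^2}\big)\le3\eta+8e^{-a}\qquad\text{for all }a>0.$$

Using $N\le1$ for $t\le D$, we obtain

$$\int_0^{\log(k+1)}N(e^{-t})\,dt\le3\eta\log(k+1)+D+16D\int_0^\infty(1+a)e^{-a}\,da=3\eta\log(k+1)+33D.$$

The result follows from Lemma A.3, because $14+66D\le360\kappa\log(2s)$. ∎

### B.3 Proof of Theorem 4.3

Part (a) is (A2), together with the fact that $\hat U$ is an orthogonal rotation of $U$.

For (b), let $T$ attain $\eta=R_s^*(U)$, and let $S$ keep the $s$ largest elements of each row of $UT$. Then $\|UT-S\|^2=\eta m$. The columns of $S$ have norm at most one, so $\|SS^T\|_{\rm abs}\le s$ by (B1).

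Put $h(t)=\min\{t,1\}$. The function $x\mapsto h(x^2)$ is $2$-Lipschitz, and $h(P)=P$. Applying (B2) to the dilations of $UT$ and $S$ gives

$$\|P-h(SS^T)\|^2\le8\eta m.$$

Choose a polynomial $q$ with $q(0)=0$ and $|q-h|\le\sqrt\varepsilon/2$ on $[0,s]$, and set $M=q(SS^T)$. Since $S$ has rank at most $m$,

$$\|P-M\|^2\le(16\eta+\varepsilon/2)m.$$

Moreover, $\|M\|_{\rm abs}\le B$ for some $B\ge1$ depending only on $s$ and $\varepsilon$. Apply (A3) with $\tau\le1$ chosen so that $2B\sqrt\tau\le\varepsilon/2$. ∎

### B.4 Proofs of Propositions 4.1 and 4.2

For Proposition 4.1, let $S$ keep the $k$ largest elements of each row of $\hat U$. Let $Z$ keep the elements of $O=\Lambda^T\hat U$ whose absolute value is below $l^{-1/2}$. Then $O-Z$ is $l$-simple. By (B1), $\|\Lambda^TS\|_{\rm abs}\le\sqrt{sk}$, so

$$\|Z\|^2=\langle Z,\Lambda^TS\rangle+\langle Z,\Lambda^T(\hat U-S)\rangle\le m\sqrt{sk/l}+\tfrac12\|Z\|^2+\tfrac12r_k(\hat U).$$

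Rearranging proves the claim.

For Proposition 4.2, choose $\alpha\in(0,1)$ with $g(9\alpha)\le\varepsilon$. Put $h(t)=\min\{1,(t-\theta)_+/\alpha\}$. The quantity $\|P-h(\Sigma)\|^2$ is at most the number of eigenvalues in $(\theta,\theta+\alpha)$, whose expectation is at most $\alpha p$.

Let $q$ be the Bernstein polynomial of $h$ of degree $n=\lceil\alpha^{-3}\rceil$, and set $M=q(\Sigma)$. Since $\|\Sigma\|_{\rm abs}\le d$, (B3) gives

$$E\|P-M\|^2\le3\alpha p,\qquad\|M\|_{\rm abs}\le(1+2d)^n.$$

Apply (A4) conditionally on $\theta$, and then Jensen's inequality with the weight $\operatorname{rank}(P)/p\le1$. We obtain $E\,r_k(\hat U)\le p\,g(9\alpha)\le\varepsilon p$ for some $k$ depending only on $d$ and $\varepsilon$. ∎

### B.5 Proof of Proposition 3.1

Row norms are invariant under orthogonal rotation. Minimizing the quartimin criterion is therefore equivalent to maximizing the sum of the fourth powers of the loadings.

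**A dense basis generated by sparse vectors.** Choose a power of two $n$ with $k/n<\varepsilon/2$. Let $\Gamma$ be an $n\times n$ orthogonal matrix with elements $\pm n^{-1/2}$. Put $m=n+n^2$, and use coordinates $x_l$ and $y_{al}$ $(1\le a,l\le n)$ on $\mathbb R^m$, with the convention $y_{a0}=0$. For $\beta>0$, let $b_1,\dots,b_m$ be the coefficient vectors of the $n^2$ linear forms

$$y_{al}-y_{a,l-1}-\beta\,\Gamma_{al}x_l,$$

followed by those of the $n$ forms $y_{an}$. Each vector has at most three nonzero elements.

On the common kernel of the first $n^2$ forms, $x$ is free, $y$ is $\beta$ times a fixed linear function of $x$, and $y_{an}=\beta(\Gamma x)_a$. Thus $b_1,\dots,b_m$ are linearly independent. Let $T_\beta=(z_1,\dots,z_m)$ be their Gram–Schmidt basis, and put $X=(I_n,0)$. As $\beta\to0$, the kernel tends to the $x$-space, and the last $n$ basis vectors tend to the rows of $\Gamma$. Hence $XT_\beta\to(0,\Gamma^T)$. Fix $\beta$ such that $R_k(XT_\beta)>1-\varepsilon/2$.

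**Forcing this basis.** Put $f_j(T)=\sum_l(b_j^TTe_l)^4$. Let $\mathcal K_j$ be the set of orthogonal matrices having $z_1,\dots,z_j$ among their columns, up to sign. The maximizers of $f_{j+1}$ on $\mathcal K_j$ form exactly $\mathcal K_{j+1}$.

We claim that, for suitable positive weights $t_l$, all maximizers of $\sum_{l\le j}t_lf_l$ are arbitrarily close to $\mathcal K_j$. The case $j=0$ is trivial. Suppose that the claim holds for $j$, and let $\mathcal M$ be the set of maximizers.

Consider the isometries $T\mapsto OT\Pi$, where $O$ is orthogonal and fixes $b_1,\dots,b_j$, and $\Pi$ is a signed permutation. They preserve $\mathcal M$ and act transitively on $\mathcal K_j$. Hence $\mathcal M$ can be made arbitrarily close to $\mathcal K_j$ in Hausdorff distance. By compactness, the maximizers of $f_{j+1}$ on $\mathcal M$ are then close to $\mathcal K_{j+1}$. Taking $t_{j+1}$ sufficiently small proves the claim for $j+1$.

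**The loading matrix.** Choose an open neighbourhood of $\mathcal K_m$ on which $R_k(XT)>1-\varepsilon/2$. Choose weights for which all maximizers of $\sum_{j\le m}t_jf_j$ lie in it. Let $A$ consist of the rows $t_j^{1/4}b_j^T$ and $\nu$ copies of the matrix $a\nu^{-1/2}X$. Then $A$ is $3$-simple.

Take $a$ so large that the copies carry at least a fraction $1-\varepsilon/2$ of $\|A\|^2$. This fraction does not depend on $\nu$. The copies add at most $na^4/\nu$ to the sum of fourth powers, so for large $\nu$ all maximizers remain in the chosen neighbourhood. Each of them satisfies $R_k(AT)\ge(1-\varepsilon/2)^2\ge1-\varepsilon$. ∎
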